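# Evaluation complexity of derivative-free optimization on feasible sets of given genus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the topology of a known feasible set affects the number of evaluations of a black-box objective function needed to find an $\varepsilon$-stationary point. The function can be evaluated exactly anywhere in $\mathbb R^n$, its gradient is $L$-Lipschitz, the initial gap is at most $\Delta$, and $T=L\Delta/\varepsilon^2\ge2$. The feasible set is a union of $N$ compact cells of diameter at most $\varepsilon/(112L)$ whose intersection graph has genus at most $g$. This covers surfaces, networks of curves and thin domains around them. We give a deterministic algorithm that uses $nQ(g,T)$ evaluations, up to a power of $\log(2NT)$, where

$$Q(g,T)=T\,\inf_{j\ge3}\left(\frac{g+1}{T^{\,2-2^{2-j}}}\right)^{1/j}.$$

No constraint qualification or curvature bound is required. Conversely, for large $T$ and $n\ge10\log_2T$, every deterministic algorithm needs $Q(g,T)$ evaluations, up to a power of $\log T$, on a set of this kind with $N\le T^8$. That set is a union of segments. If approximate local minimizers are sought, it can instead be defined by one regular smooth inequality. Thus the worst-case cost first grows as the cube root of the genus, passes through infinitely many regimes, and reaches the classical order $T$ at genus about $T^2$.

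**Keywords:** *Derivative-free optimization; evaluation complexity; thin domains; genus; lower bounds*

**AMS Subject Classification:** 90C56; 90C30; 90C60; 05C10

## 1 Introduction

This work concerns the number of objective function evaluations needed to find an approximate stationary point of the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le0.\end{array}\tag{1}$$

The smooth function $f:\mathbb R^n\to\mathbb R$ is an expensive black box. The feasible set $\Omega$ is known, and computations involving only $\Omega$ are not counted.

Several derivative-free methods exploit this difference in cost. Among them are trust-region methods that keep the constraints in the subproblem [12, 21], two-phase methods for thin domains [16] and inexact restoration methods [4, 9]. Ferreira, Karas, Sachine and Sobral [9] motivate their filter algorithm by the evaluations that other approaches may waste on topologically complex constraints, and they prove its global convergence. Their remark raises a quantitative question: how many evaluations does the topology of $\Omega$ really cost?

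Let $L$ be the Lipschitz constant of $\nabla f$, let $\Delta$ bound the initial gap, and put $T=L\Delta/\varepsilon^2$. With inexpensive constraints, $O(T)$ gradients suffice, whatever the shape of $\Omega$ [6]. In high dimension this order is optimal [5], as is the order $nT$ for function values [20]. Better bounds are known in low dimension, for the whole space and for boxes [3, 7, 11, 18, 22]. In particular, Hollender and Zampetakis [11] proved that the unconstrained problem in the plane has complexity of order $\sqrt T$. These methods cut the domain by hyperplanes.

Topology has been studied in discrete local search. Separators lead to efficient algorithms [15], and a local minimum on a graph of bounded degree, genus $g$ and $N$ vertices can be found with $O(\sqrt{(g+1)N})$ queries [19]. Applied to a mesh of $\Omega$, this bound is polynomial in the size of the mesh and makes no use of smoothness.

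We show that the cost is governed by

$$Q(g,T)=T\,\inf_{j\ge3}\left(\frac{g+1}{T^{\alpha_j}}\right)^{1/j},\qquad \alpha_j=2-2^{2-j},\tag{2}$$

where $j$ is an integer and $g$ bounds the genus of a sufficiently fine mesh of $\Omega$. Table 1 lists the first regimes.

| Range of $g+1$ | $[1,T^{3/4}]$ | $[T^{3/4},T^{5/4}]$ | $[T^{5/4},T^{25/16}]$ | $\cdots$ | $[T^2,\infty)$ |
|---|---|---|---|---|---|
| $Q(g,T)$ | $(g+1)^{1/3}T^{1/2}$ | $(g+1)^{1/4}T^{9/16}$ | $(g+1)^{1/5}T^{5/8}$ | $\cdots$ | $T$ |

Table 1: The function $Q$.

Theorem 3.6 gives the upper bound $nQ(g,T)$, up to logarithmic factors. The size of the mesh, and hence the area and curvature of $\Omega$, enters only through these factors. For meshes of size polynomial in $T$, the bound improves on $nT$ by a power of $T$ whenever $g\le T^\beta$ with a fixed $\beta<2$.

Theorem 4.6 gives the lower bound $Q(g,T)$, up to logarithmic factors, for every $g$. It applies to deterministic algorithms, for large $T$ and $n\ge10\log_2T$. For stationary points, the hard set is a union of segments. For constraints satisfying a constraint qualification, the lower bound is proved for approximate local minimizers, and not for arbitrary KKT points.

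The algorithm uses the idea of trapping a descent path [3, 11, 15, 18], Ekeland's perturbation [8], and separators made of paths [14, 17]. The lower bound reduces the problem to an escape game. Its multiscale strategy is inspired by solutions of Conway's angel problem in three dimensions [2, 13].

Section 2 states the assumptions and the algorithm. Section 3 bounds its number of evaluations. Section 4 proves the lower bound, and Section 5 concludes the paper.

## 2 The algorithm

Norms are Euclidean, balls are closed and logarithms are to base 2. The genus of a graph is the least genus of a closed orientable surface in which it embeds. We are given $x^0\in\Omega$ and numbers $\varepsilon,L,\Delta>0$ with $T\ge2$. We set $r=\varepsilon/(112L)$ and make the following assumptions.

**A1** *The function $f$ can be evaluated exactly on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz there.*

**A2** *We have $f(x^0)-\min_\Omega f\le\Delta$.*

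**A3** *We are given a mesh of $\Omega$, that is, $N$ nonempty compact cells $C_v$ of diameter at most $r$ whose union is $\Omega$. The graph $G$ in which $v$ and $w$ are adjacent when $C_v\cap C_w\ne\emptyset$ has genus at most $g$.*

Suppose, for example, that $\Omega$ is homeomorphic to a subcomplex of a triangulated surface of genus $g$, and that the images of the simplices have diameter at most $r/2$. The closed barycentric stars of the vertices then form a mesh, whose graph is the 1-skeleton. This applies to compact feasible sets with two degrees of freedom and linearly independent active gradients, and to finite networks of curves. A sufficiently thin tube around such a set has a mesh with the same graph.

We call $x\in\Omega$ an *$\varepsilon$-stationary point* if

$$\nabla f(x)^Td\ge-\varepsilon\|d\|\quad\text{for all $d$ in the Bouligand tangent cone to $\Omega$ at $x$.}$$

Under the Mangasarian–Fromovitz condition, this says that the KKT residual is at most $\varepsilon$. We call $x$ an *$\varepsilon$-local minimizer* if

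$$f(y)\ge f(x)-\varepsilon\|y-x\|\tag{3}$$

for all $y$ in the connected component of $\Omega\cap B(x,r/2)$ that contains $x$. The algorithm finds a point with both properties.

Fix a point $x_v$ in each cell. To *probe* $v$ is to compute the affine model $m_v(y)=f(x_v)+g_v^T(y-x_v)$ by forward differences with step $2r/\sqrt n$. This takes $n+1$ evaluations and gives $\|g_v-\nabla f(x_v)\|\le Lr$. Define

$$\omega=14Lr^2,\qquad \varphi(v)=\omega^{-1}\min_{C_v}m_v.$$

Let $H$ be an induced subgraph of $G$. Two vertices are *linked* in $H$ if they are joined by a path of $H$ whose cells have a union of diameter at most $4r$. Adjacent vertices are linked, and each vertex of a linking path is linked to both ends. We write $\operatorname{dist}_H(v,w)$ for the least number of links leading from $v$ to $w$.

The *ball* $H(v,R)$ is the subgraph induced by the vertices $w$ with $\operatorname{dist}_H(v,w)\le R$. Each of them is joined to $v$, inside the ball, by a path extracted from at most $R$ consecutive links. We call it a *radial path*. An *exit* of $H$ is a vertex of $H$ that is linked in $G$ to a vertex outside $H$.

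The *local step* at $v$ is the following.

1. Probe $v$ and let $z^0$ minimize $m_v$ on $C_v$.
2. Take the cells that meet $B(z^0,r)$ and can be reached from $v$ by a path of such cells. Let $S$ be the part of their union that lies in $B(z^0,r)$.
3. Let $z$ minimize $m_v(y)+\frac\varepsilon2\|y-z^0\|$ on $S$. If $\|z-z^0\|\le r/2$, stop the whole algorithm and return $z$. Otherwise move to one of the selected cells that contains $z$.

A *task* is a quadruple $(H,\psi,v,t)$, where $v\in H$, $t\le t_0$ is a power of two, and $\psi$ is a function on the vertices of $H$. Here $t_0$ is the least power of two greater than $896T+1$. With $\Lambda=\lceil\log(2Nt_0)\rceil$, we require that $\psi-\varphi$ be known and vary by at most

$$\frac12-\frac{\log(2t)}{2\Lambda}\tag{4}$$

across each link of $H$. The task is *solved* if the algorithm stops, or if it finds $u\in H$ such that

$$\psi(u)\le\psi(v)-t,\qquad\text{or}\qquad \psi(u)\le\psi(v)\ \text{ and $u$ is an exit of $H$.}$$

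The *genus of the task* is that of the ball $H(v,2\Lambda t)$.

**Algorithm 1**

*Given:* a task $(H,\psi,v,t)$ of genus at most $\gamma$.

Set $A=H(v,2\Lambda t)$, $\ \psi'=\psi+\operatorname{dist}_H(v,\cdot)/(2\Lambda)$, $\ W=A$ and $u=v$. Two operations are available.

- LOWER$(s)$. Solve the task $(W,\psi',u,s)$ and call the result $u$. If $u$ is an exit of $W$, return it as the result of the present task.
- SEAL$(Z,\delta)$, for $Z\subset W$. If $Z$ is empty, do nothing. Otherwise let $Z^+=\{y\in W\mid\operatorname{dist}_G(y,Z)\le1\}$. Probe a smallest set of vertices such that each $y\in Z^+$ has one of them, $p$, with $\operatorname{dist}_G(p,y)\le\sqrt\delta/2$. Estimate $\varphi(y)$ by $\omega^{-1}\min_{C_y}m_p$, and choose $y\in Z^+$ with the least estimate of $\psi'$. Probe $u$ and $y$, and let $u$ be the one with smaller $\psi'$. Perform LOWER$(\delta)$ and delete $Z$ from $W$.

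Execute one of the following modes and return $u$.

- **(a) Descent.** Take $2t$ local steps from $u$, ending early at an exit of $H$.
- **(b) Bisection** ($\gamma=0$, $64\le\delta\le t/2$). Repeat the following. Choose three radial paths of $A$ whose removal leaves components of $W$ with at most $|W|/2$ vertices each. Let $Z$ be their intersection with $W$, perform SEAL$(Z,\delta)$, and replace $W$ by the component containing $u$.
- **(c) Cutting handles** ($t\ge128$, $s\le t/2$). Start with $Z=\emptyset$. While $A-Z$ has a nonplanar ball of radius $2\Lambda s$, add to $Z$ two radial paths of that ball whose removal lowers the genus of $A-Z$. Perform SEAL$(Z,t/2)$, and then LOWER$(s)$ $t/s$ times.
- **(d) Removing clusters of handles** ($s\le\sqrt t/(16\Lambda)$, $\gamma'\ge0$). Let $Z$ be the set of $y\in A$ for which $A(y,2\Lambda s)$ has genus greater than $\gamma'$. Perform SEAL$(Z,t/2)$, and then LOWER$(s)$ $t/s$ times.

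The parameters $\delta,s\ge1$ are powers of two, and $\gamma'$ is an integer. To select the mode, define $D(\gamma,t)$ recursively as the least of the following quantities over all admissible modes and parameters:

$$\begin{array}{ll}
\text{(a)}&2t,\\[2pt]
\text{(b)}&\Lambda\left(24\Lambda t/\sqrt\delta+5+D(0,\delta)\right),\\[2pt]
\text{(c)}&2\gamma\left(12\Lambda s/\sqrt t+1\right)+2+D(\gamma,t/2)+(t/s)D(0,s),\\[2pt]
\text{(d)}&\gamma/(\gamma'+1)+2+D(\gamma,t/2)+(t/s)D(\gamma',s).
\end{array}\tag{5}$$

The algorithm uses a minimizing choice, which requires no evaluations. It is started on the task $(G,\varphi,v_0,t_0)$ with $\gamma=g$, where $x^0\in C_{v_0}$.

## 3 Evaluation complexity

We first show that a probe gives information about distant cells, and that a local step either finishes or makes progress. Assumptions A1–A3 hold throughout this section.

**Lemma 3.1** *If $\operatorname{dist}_G(v,w)=k$, then*

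$$\Big|\varphi(w)-\omega^{-1}\min_{C_w}m_v\Big|\le k^2.\tag{6}$$

*The local step at $v$ either returns an $\varepsilon$-stationary point that is an $\varepsilon$-local minimizer, or moves to a vertex $w$ linked to $v$ with $\varphi(w)\le\varphi(v)-1$.*

*Proof.* By A1, $|f(y)-m_v(y)|\le Lr\|y-x_v\|+\frac L2\|y-x_v\|^2$. In particular,

$$\Big|\omega\varphi(w)-\min_{C_w}f\Big|\le\tfrac32Lr^2.\tag{7}$$

For $k\ge1$, every $y\in C_w$ satisfies $\|y-x_v\|\le4rk$. Since $4k+8k^2+\frac32\le14k^2$, we obtain (6). The case $k=0$ is trivial.

The set $S$ is both open and closed in $\Omega\cap B(z^0,r)$, because the other cells meeting this ball are disjoint from the selected ones. By the choice of $z$ and the triangle inequality, $m_v(y)\ge m_v(z)-\frac\varepsilon2\|y-z\|$ on $S$. Moreover, $\|\nabla f-g_v\|\le3Lr\le\varepsilon/2$ on $B(z^0,r)$. Hence (3) holds with $x=z$ for all $y\in S$. If $\|z-z^0\|\le r/2$, then $S$ contains a neighborhood of $z$ in $\Omega$, as well as the component of $\Omega\cap B(z,r/2)$ through $z$. Thus $z$ has both properties.

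Otherwise $m_v(z)\le m_v(z^0)-\varepsilon r/4=\omega(\varphi(v)-2)$. The union of the selected cells has diameter at most $4r$, so the new vertex $w$ is linked to $v$. Now (6) gives $\varphi(w)\le\varphi(v)-1$. □

The next two lemmas provide the paths used in modes (b) and (c). For paths taken from a spanning tree, the first is due to Lipton and Tarjan [14], see also [17]. Radial paths need not form a tree, so we give a proof along the lines of Gromov's filling argument [10]. Sums of sets of edges or faces are taken modulo 2.

**Lemma 3.2** *Let $A$ be a planar graph in which each vertex $y$ has a prescribed path $P_y$ to a fixed root, and let $W$ be a set of vertices. There are three such paths whose removal leaves at most $|W|/2$ vertices of $W$ in each component.*

*Proof.* We may assume that $A$ has more than three vertices. Add edges to obtain a triangulation of the sphere, and suppose that the statement fails. For an edge $e=yy'$ of the triangulation, let $K_e$ be the component of $A-(P_y\cup P_{y'})$ containing more than half of $W$. The cycle $P_y+e+P_{y'}$ bounds exactly two sets of faces, which are complementary. Since $K_e$ is connected and avoids this cycle, all faces at vertices of $K_e$ lie in one of the two sets. Let $S_e$ be the other.

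Let $\sigma$ be a face with edges $e,e',e''$. The sum $\sigma+S_e+S_{e'}+S_{e''}$ has no boundary, so it is empty or contains every face. Removing the paths of the three vertices of $\sigma$ leaves a component containing more than half of $W$. This component lies in $K_e\cap K_{e'}\cap K_{e''}$, and a face at any of its vertices belongs to none of the four terms. Therefore $\sigma=S_e+S_{e'}+S_{e''}$.

Sum this identity over all faces. Each $S_e$ occurs twice, so the right side vanishes, while the left side is the whole sphere. This is a contradiction. □

**Lemma 3.3** *Let $A'$ be a nonplanar subgraph of a graph $A$. Suppose that each vertex $y$ of $A'$ has a prescribed path $P_y$ in $A'$ to a fixed root. Then removing two of these paths lowers the genus of $A$.*

*Proof.* Embed $A$ in a surface of least genus. A regular neighborhood of $A'$ has positive genus, so it contains two closed curves with odd intersection number. Hence some cycle of $A'$ is nonzero in the homology of the surface modulo 2. That cycle is the sum of $P_y+yy'+P_{y'}$ over its edges $yy'$. One of these terms is therefore nonzero in homology, and it contains a simple nonseparating cycle with all its vertices in $P_y\cup P_{y'}$. Cutting along this cycle and capping the two holes embeds $A-(P_y\cup P_{y'})$ in a surface of smaller genus. □

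**Lemma 3.4** *Algorithm 1 solves every task of genus at most $\gamma$ with at most $D(\gamma,t)$ probes.*

*Proof.* We use induction on $t$. In mode (a), a step from a vertex that is not an exit follows a link of $H$. By Lemma 3.1 and (4), it lowers $\psi$ by at least $1/2$, so $2t$ steps suffice.

In the other modes every subtask has parameter at most $t/2$, so $\psi'$ satisfies (4). We maintain the following property:

$$u\in W,\quad \psi'(u)\le\psi(v),\quad\text{every exit $y$ of $W$ with $\psi'(y)\le\psi'(u)$ is an exit of $A$.}\tag{8}$$

Suppose that LOWER returns an exit $u$ of $W$. Then $u$ is an exit of $A$. Either it is an exit of $H$, or $\operatorname{dist}_H(v,u)=2\Lambda t$ and so $\psi(u)\le\psi(v)-t$. In both cases the task is solved. If LOWER$(s)$ neither stops nor returns an exit, it decreases $\psi'(u)$ by at least $s$.

By (6), the estimates in SEAL have error at most $\delta/4$. Hence $\psi'(u)\le\min_{Z^+}\psi'+\delta/2$ before the call of LOWER$(\delta)$, and $\psi'(u)<\min_{Z^+}\psi'$ after it. The new exits created by deleting $Z$ lie in $Z^+$, so (8) is preserved. Passing to a component of $W$ creates no exits, because a linking path that leaves the component also leaves $W$.

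It remains to count. Let $\delta\ge64$ and consider a radial path made from at most $R$ links. Its contribution to $Z^+$ lies within distance 2 of the ends of these links. Taking every $(\lfloor\sqrt\delta/4\rfloor+1)$-th end, we cover this contribution by at most

$$4R/\sqrt\delta+1\tag{9}$$

balls of radius $\sqrt\delta/2$.

In mode (b), each repetition halves $|W|$, and $W$ always contains $u$. The task is therefore solved within $\log N+1\le\Lambda$ repetitions. With (9), this gives the second line of (5).

In mode (c), Lemma 3.3 shows that $Z$ consists of at most $2\gamma$ radial paths. After sealing, all subtasks have genus zero. With (9), this gives the third line.

In mode (d), choose a maximal family of disjoint balls $A(y,2\Lambda s)$ with $y\in Z$. The genus of a graph is the sum of the genera of its components [1], so the family has at most $\gamma/(\gamma'+1)$ members. Every vertex of $Z^+$ is within distance $4\Lambda s+1\le\frac12\sqrt{t/2}$ of one of their centers. After sealing, all subtasks have genus at most $\gamma'$. This gives the last line.

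In the last two modes, the $t/s$ calls of LOWER$(s)$ either solve the task earlier or yield $\psi(u)\le\psi'(u)\le\psi(v)-t$. □

We now solve the recursion.

**Lemma 3.5** *There is a universal constant $C_1$ such that, for all $j\ge2$, $\gamma\ge0$ and $t\le t_0$,*

$$D(\gamma,t)\le10^jC_1\Lambda^5\,U_j(\gamma,t),\qquad\text{where}\quad U_j(\gamma,t)=t\left(\frac{\gamma+1}{t^{\alpha_j}}\right)^{1/j}.$$

*Proof.* First we claim that $D(0,t)\le146\Lambda^3\sqrt t$. For $t<512\Lambda^2$, mode (a) gives this. Otherwise use mode (b) with $t/(8\Lambda^2)<\delta\le t/(4\Lambda^2)$. Then $D(0,t)\le73\Lambda^3\sqrt t+\Lambda D(0,\delta)$. Since $\Lambda\sqrt\delta\le\sqrt t/2$, the claim follows by induction.

Next, there is a universal constant $C$ such that

$$D(\gamma,t)\le C\Lambda^3\left((\gamma+1)^{1/3}\sqrt t+\gamma\right).\tag{10}$$

If $t<\max\{128,\,2(\gamma+1)^{2/3}\}$, mode (a) gives (10). Otherwise use mode (c), where $s$ is the largest power of two not exceeding $t/(2(\gamma+1)^{2/3})$. By the first claim,

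$$D(\gamma,t)\le D(\gamma,t/2)+O\big(\Lambda^3(\gamma+1)^{1/3}\sqrt t\big)+2\gamma.$$

Iterating at most $\Lambda$ times proves (10).

Since $U_2=\sqrt{(\gamma+1)t}$, the case $j=2$ follows from (10) if $\gamma\le t$, and from mode (a) otherwise. Let $j\ge3$, assume the result for $j-1$, and argue by induction on $t$. Put $U=U_j(\gamma,t)$ and $P_j=10^jC_1\Lambda^5$. Note that $\alpha_j/j\le1/2$, so $U\ge1$. Mode (a) settles the case $t<(16\Lambda)^2$, and we assume $t\ge(16\Lambda)^2$.

*First case:* $\gamma+1<(32\Lambda)^2U$. If $\gamma+1\ge t^{3/4}$, then $(\gamma+1)^{1/3}\sqrt t\le\gamma+1$. Otherwise, since $4\alpha_j\le j+3$,

$$(\gamma+1)^{1/3}\sqrt t\,/\,U\le t^{(4\alpha_j-j-3)/(4j)}\le1.$$

In both situations (10) gives the result, provided that $C_1$ is large enough.

*Second case:* $\gamma+1\ge(32\Lambda)^2U$. Use mode (d) with

$$\gamma'+1=\left\lceil\frac{\gamma+1}{(32\Lambda)^2U}\right\rceil,\qquad \frac{\sqrt t}{32\Lambda}<s\le\frac{\sqrt t}{16\Lambda}.$$

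Since $\alpha_{j-1}\le2$ and $\alpha_j=1+\alpha_{j-1}/2$, we have

$$\frac ts\,U_{j-1}(\gamma',s)\le t\left(\frac{2(\gamma+1)}{U\,t^{\alpha_{j-1}/2}}\right)^{1/(j-1)}=2^{1/(j-1)}U.$$

Also $U_j(\gamma,t/2)\le U/\sqrt2$. Therefore

$$D(\gamma,t)\le(32\Lambda)^2U+2+P_jU/\sqrt2+2P_{j-1}U\le P_jU.\qquad\square$$

**Theorem 3.6** *Assume A1–A3 and $T\ge2$. Algorithm 1 returns an $\varepsilon$-stationary point, which is also an $\varepsilon$-local minimizer, after at most*

$$n\,Q(g,T)\,\big(\log(2NT)\big)^{C_2}$$

*evaluations of $f$, where $C_2$ is a universal constant.*

*Proof.* We have $\omega=\varepsilon^2/(896L)$. By A2 and (7), $\varphi(v_0)-\min\varphi\le896T+1<t_0$. Since $G$ has no exits, the initial task can be solved only by stopping, and Lemma 3.1 applies to the returned point.

Let $J=3+\lceil\log\log T\rceil$, so that $T^2\le2T^{\alpha_J}$. For $j>J$ this gives $U_j(g,T)\ge\frac12\min\{T,U_J(g,T)\}$. Hence

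$$\min\Big\{T,\min_{3\le j\le J}U_j(g,T)\Big\}\le2Q(g,T).$$

Now use Lemmas 3.4 and 3.5, together with $D(g,t_0)\le2t_0$, $t_0=O(T)$ and $10^J=O(\log^4T)$. □

## 4 Sharpness of the bound

This section shows that the function $Q$ cannot be improved. We construct a graph of genus at most $g$ on which a walker can avoid growing obstacles placed at the queried vertices. From the walk we obtain vertex values, and from these a smooth objective function.

Fix an integer $g\ge0$, and let $T$ exceed a sufficiently large universal constant. Put $\lambda=\log T$ and $\kappa=\lceil7\log\lambda\rceil$. Let $\rho$ be the least power of two such that

$$\rho\ge2^{\kappa+1}\,T/Q(g,T),\tag{11}$$

and write $\delta_k=2^k\rho$. Since $\sqrt T\le Q(g,T)\le T$, we have $2^{\kappa+1}\le\rho\le T$.

We use binary coordinates, each with an integer *length* $\ell_i$. There are $d_1=\kappa+\log\rho$ *grid coordinates*: $\kappa$ of length $\rho$, and one of each length $2\rho,4\rho,\dots,\rho^2$.

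There are also $d_2$ *handle coordinates*. If $\rho^2\ge T$, then $d_2=0$. Otherwise put $T_i=T^{2^{-i}}$, choose $j\ge3$ with $\rho^2\le T_{j-3}<\rho^4$, and take

- $\kappa+\lceil\log(T_{j-3}^{3/2}/\rho^3)\rceil$ coordinates of length $\rho^2$;
- $\kappa+\lceil\log(T_{i-1}/\rho)\rceil$ coordinates of length $\lceil T_i\rceil$, for each $i=1,\dots,j-3$.

Order these $d=d_1+d_2$ coordinates by nondecreasing length, with the grid coordinates first.

**Lemma 4.1** *If $k\ge0$ and $\delta_k\le T$, then at least $k+\kappa$ coordinates have length in $[\sqrt{\delta_k},2\delta_k]$. Moreover, $d_2\le2\lambda$ and $d_22^{d_2}\le g$.*

*Proof.* If $\delta_k\le\rho^2$, take the grid coordinates of length at most $\delta_k$. If $\rho^2<\delta_k\le T_{j-3}$, at least $\log(\rho^2/\sqrt{\delta_k})$ grid coordinates qualify. The first group of handle coordinates adds at least $\kappa+\log(\delta_k^{3/2}/\rho^3)$, and the sum is $k+\kappa$. If $T_i<\delta_k\le T_{i-1}$, take the group of length $\lceil T_i\rceil$.

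When $d_2>0$, adding the sizes of the $j-2$ groups gives

$$2^{d_2}\le2^{(\kappa+1)(j-2)}\,T^{\alpha_j}/\rho^j.$$

This is at most $T^2$, because $\rho\ge2^{\kappa+1}$. By (2) and (11), it is also at most $(g+1)/4^{\kappa+1}$. Hence the integer $d_22^{d_2}$ is less than $g+1$. □

Let $d_3=\lceil\log(d_2+1)\rceil$ and $\nu=2d_1+d_3+d_2$, so that $\nu\le5\lambda$. We define a graph $\Gamma$ on the cube $V=\{0,1\}^\nu$. A vertex is written $(a;a',b;u)$. Here $a$ and $a'$ each consist of the grid coordinates, $b$ consists of $d_3$ extra coordinates of length $\rho^2$, and $u$ consists of the handle coordinates.

For each $u$, form a rectangular grid with rows indexed by $a$ and columns indexed by $(a',b)$. Both are ordered by the reflected Gray code. Thus consecutive indices differ in one bit, and indices that agree beyond their first $i$ bits form an interval. Along such an interval, bit $i'\le i$ changes $2^{i-i'}$ times.

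Assign distinct words $b_i$ to the handle coordinates. Join each vertex of the first row that has $b=b_i$ to the vertex obtained by flipping handle coordinate $i$. Every edge of $\Gamma$ flips one coordinate and receives its length.

The elements $(a,u)$ of $\{0,1\}^d$ are called *nodes*, and the node $(a,u)$ is represented by the vertex $(a;a,0;u)$. The *shadows* of the vertex $(a;a',b;u)$ are the nodes $(a,u)$ and $(a',u)$. Put

$$P=5\nu2^{\kappa+d_3},\qquad K=8dP.$$

Both numbers are $\lambda^{O(1)}$.

**Lemma 4.2** *The graph $\Gamma$ has genus at most $g$ and the following properties.*

*(i) Two vertices that differ only in coordinate $i$ are joined by a walk of length at most $P\ell_i$ that flips no coordinate longer than $\ell_i$.*

*(ii) The representatives of two nodes that differ only in coordinate $i$ are joined by a walk of length at most $P\ell_i$, each vertex of which has one of the two nodes as a shadow.*

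*Proof.* Draw each grid in a disc. The edges joining two grids are parallel and fit in one band, and different bands use disjoint intervals of the first row. Orienting the discs according to the parity of $u$ makes the resulting surface orientable. Its genus is at most the number of bands, which is at most $d_22^{d_2}\le g$.

The $i'$-th bit of a row or column index has length at most $2^{i'}\rho$. Hence an interval with $i$ free bits has length at most $\nu2^i\rho$. For a grid coordinate this is at most $\nu2^\kappa\ell_i$, and a whole row or column has length at most $P\rho^2/5$. This proves (i) for the coordinates in $a,a',b$. For a handle coordinate $i$, follow the row to the column $(a',b_i)$, follow that column to the first row, cross the band, and retrace these steps in the new grid. The length is at most $4P\rho^2/5+\ell_i\le P\ell_i$.

For a handle coordinate, the same walk proves (ii). To change $a$ into $\tilde a$, follow row $a$ to column $(\tilde a,0)$, and then that column to row $\tilde a$. □

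For $v,q\in V$, let $w(v,q)$ be the greatest length of a coordinate in which they differ, with $w(v,v)=0$. Consider the following game. A walker starts at the vertex $0$. In each round, an opponent names a *batch* of at most $B=4(\nu+1)^3$ vertices. The walker extends its walk in $\Gamma$. Then each vertex $q$ of the batch receives a *mark* $(q,\tau)$, where $\tau$ is the total length walked so far. Define

$$F_s=\{v\in V\mid s\le\tau+Kw(v,q)^2\ \text{ for every mark }(q,\tau)\}.\tag{12}$$

These sets decrease with $s$, we have $F_0=V$, and a mark $(q,\tau)$ does not affect $F_s$ for $s\le\tau$. Let $p_0,p_1,\dots$ be the walk, and let $s_m$ be its length up to $p_m$. The play is *safe* if $p_m\in F_{s_m}$ for all $m$.

**Lemma 4.3** *The walker can keep the play safe for $\lfloor T/\rho\rfloor$ rounds. It can do so in such a way that, at the end of each round $t$, it has walked a length at most $4dP\rho t$ and is not at a vertex of batch $t$.*

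*Proof.* For a node $X$, let $[X]_i$ be the set of nodes that agree with $X$ beyond the first $i$ coordinates. The *level* $k(i)$ of coordinate $i$ is the least $k\ge0$ with $\ell_i\le4\delta_k$. Let $n_k$ be the number of coordinates of level at most $k$.

The *$k$-zone* of a vertex is the set of nodes that agree with one of its shadows in all coordinates of length at least $\sqrt{\delta_k}$. Note that

$$\text{if a shadow of $v$ is outside the $k$-zone of $q$, then }w(v,q)^2\ge\delta_k.\tag{13}$$

Suppose that $\delta_k\le T$ and that the first $i$ coordinates include all those of length at most $2\delta_k$. By Lemma 4.1, the $k$-zones of the vertices in $2^k$ batches occupy at most the fraction

$$\eta=2B\,2^{-\kappa}=O(\lambda^{-4})\tag{14}$$

of any $[X]_i$. This applies when $i\ge n_k$, and also when $k\ge1$ and $i\ge n_{k-1}$.

Put $Z_0=\emptyset$ and $\mu_0=0$. For $t\ge1$, let $2^k$ be the largest power of two dividing $t$. Define $Z_t$ as the union of $Z_{t-2^k}$ and the $k$-zones of batches $t-2^k+1,\dots,t$, and put

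$$\mu_t=(1+1/\lambda)(\mu_{t-2^k}+\eta).$$

Since $t$ has at most $\lambda$ binary digits, $\mu_t\le3\lambda\eta$. The walker will end round $t$ at the representative of a node $X_t\in[X_{t-1}]_{n_k}$ such that

$$Z_t\text{ has density at most }\mu_t\text{ in }[X_t]_i\quad\text{for }i=0,\dots,d.\tag{15}$$

*Choice of $X_t$.* Draw $X$ uniformly from $[X_{t-1}]_{n_k}$. For $i\ge n_k$ we have $[X]_i=[X_{t-2^k}]_i$, so by (14) and (15) the density of $Z_t$ in $[X]_i$ is at most $\mu_{t-2^k}+\eta$. For $i=n_k,n_k-1,\dots,0$, these densities form a nonnegative martingale. By Doob's maximal inequality, $X$ satisfies (15) with probability at least $1/(\lambda+1)$.

Let $Y_i$ take its first $i$ coordinates from $X$ and the others from $X_{t-1}$. It is uniformly distributed in $[X_{t-1}]_i$. For $i=1,\dots,n_k$, *move $i$* leads from $Y_{i-1}$ to $Y_i$ by the walk of Lemma 4.2(ii), and is empty if these nodes coincide. Call it *bad* if $Y_{i-1}$ or $Y_i$ lies in $Z_{t-1}$, or in a $k(i)$-zone of one of the batches $t-2^{k(i)}+1,\dots,t-1$.

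If $k(i)=0$, there are no such batches. Otherwise $i-1\ge n_{k(i)-1}$, and (14) applies. The probability that some move is bad is thus at most $2d(3\lambda+1)\eta=O(\lambda^{-2})$, which is less than $1/(\lambda+1)$. So some $X$ satisfies (15) and has no bad move. The walker takes it as $X_t$ and performs the moves in order.

*Safety.* Let $v$ be visited during move $i$ of round $t$, and let $q$ be marked in a round $t'<t$. We define an integer $k'$ as follows.

- If $t'>t-2^{k(i)}$, set $k'=k(i)$.
- Otherwise, $t'$ belongs to one of the intervals $(\bar t-2^{k'},\bar t\,]$ obtained by unfolding the definition of $Z_{t-1}$. Here $t\le\bar t+2^{k'}$, and $\bar t\pm2^{k'}$ are consecutive multiples of $2^{k'+1}$. Since $2^{k(i)}$ divides $t$, we have $k'\ge k(i)$.

In both cases, move $i$ is not bad, so (13) gives $w(v,q)^2\ge\delta_{k'}$. Also, the moves made since $q$ was marked have level at most $k'$ and belong to at most $2^{k'+1}$ consecutive rounds. A coordinate of level $k''\le k'$ has been moved at most $2^{k'+1-k''}$ times, each time with length at most $4P\delta_{k''}$. The length walked since the mark is therefore at most $8dP\delta_{k'}\le Kw(v,q)^2$. Marks of round $t$ or later impose no restriction on this visit. Hence the play is safe.

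The same count bounds the total length by $4dP\rho t$. Finally, (15) with $i=0$ gives $X_t\notin Z_t$, so the representative of $X_t$ is not in batch $t$. □

Given a finite safe play, define

$$\phi(v)=\min\big\{s_m-2s+\operatorname{len}_s(v,p_m)\ \big|\ m\ge0,\ s\in\{0,1,\dots,s_m\}\big\}.\tag{16}$$

Here $\operatorname{len}_s(v,p)$ is the least length of a path of $\Gamma$ from $v$ to $p$ with all its vertices in $F_s$, and is infinite if there is none. The values of $\phi$ are integers, $\phi(p_0)\le0$, and $-\phi$ is at most the length of the walk.

**Lemma 4.4** *The function $\phi$ has the following properties.*

*(i) Its value at a marked vertex does not depend on the part of the play that follows the mark.*

*(ii) Every vertex $v$ other than the end of the walk has an edge $vv'$ in $\Gamma$, of length $\ell$ say, with $\phi(v')\le\phi(v)-\ell$.*

*(iii) If $v,v'\in V$ differ only in coordinate $i$, then $|\phi(v)-\phi(v')|\le3K\ell_i^2$.*

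*Proof.* (i) Suppose that $q$ is marked when the walker is at $p_{\bar m}$. In the formula for $\phi(q)$, terms with $s>s_{\bar m}$ are infinite, because $q\notin F_s$. Terms with $m\le\bar m$ do not depend on the later play. If $s\le s_{\bar m}$ and $m>\bar m$, safety shows that the walk from $p_{\bar m}$ to $p_m$ lies in $F_s$. Therefore

$$\operatorname{len}_s(q,p_{\bar m})\le\operatorname{len}_s(q,p_m)+s_m-s_{\bar m},$$

and the term $(m,s)$ is no smaller than the term $(\bar m,s)$.

(ii) Let $(m,s)$ attain the minimum for $v$. If $v\ne p_m$, take the first edge of a shortest path to $p_m$ in $F_s$. If $v=p_m$, then $\phi(v)\ge-s_m$ and $\phi(p_{m+1})\le-s_{m+1}$, so we take $v'=p_{m+1}$.

(iii) With $(m,s)$ as in (ii), put $s'=\max\{0,s-K\ell_i^2\}$. Since $w(v,q)^2\le w(y,q)^2+w(v,y)^2$, every $y$ with $w(v,y)\le\ell_i$ belongs to $F_{s'}$. By Lemma 4.2(i), the term $(m,s')$ gives $\phi(v')\le\phi(v)+2K\ell_i^2+P\ell_i$. The result follows from $P\le K$ and symmetry. □

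We now place $\Gamma$ in Euclidean space. Order the $\nu$ coordinates by nondecreasing length. Identify $v\in V$ with $(\ell_1v_1,\dots,\ell_\nu v_\nu)$, and each edge of $\Gamma$ with the corresponding edge of this box. Define

$$\Omega_0=\big\{(x,z)\in\mathbb R^{2\nu}\ \big|\ x\text{ lies on an edge of }\Gamma,\ \ z_i=\operatorname{dist}(x_i,\mathbb Z)\text{ for all }i\big\}.\tag{17}$$

This is a finite union of segments, homeomorphic to $\Gamma$. Each edge has become a zigzag, whose corners allow a smooth function to have a maximum along the edge without being stationary there.

**Lemma 4.5** *There is $L_0=\lambda^{O(1)}$ such that, to every integer-valued $\phi$ satisfying Lemma 4.4(iii), we can assign a smooth $f:\mathbb R^{2\nu}\to\mathbb R$ with the following properties.*

*(i) The gradient of $f$ is $L_0$-Lipschitz.*

*(ii) Near any point, $f$ depends on $\phi$ only through at most $B$ vertices, which are determined by the point.*

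*(iii) We have $f=\phi$ at the vertices. Consider an edge $vv'$ of $\Omega_0$ in direction $i$, parametrized by $x_i$. If $|\phi(v)-\phi(v')|\ge\ell_i$, then $f$ is affine on it. Otherwise $f$ first rises with slope $1$ and then falls with slope $-1$.*

*Proof.* Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/3]$ and satisfies $\theta(t)+\theta(1-t)=1$. For $\chi:\{0,1\}^k\to\mathbb R$, put

$$E\chi(\xi)=\sum_{u\in\{0,1\}^k}\theta(\|\xi-u\|)\,A_u\chi(\xi),$$

where $A_u\chi$ is the affine function that agrees with $\chi$ at $u$ and its $k$ neighbors. At most two vertices lie within distance $2/3$ of any $\xi$, since such vertices are pairwise adjacent. Thus $E\chi$ depends locally on at most $2(k+1)$ values of $\chi$. The function $E\chi$ and its first two derivatives are $O(\sqrt k\,\|\chi\|_\infty)$. On each edge of the cube, $E\chi$ is the affine interpolant of $\chi$.

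For $\psi:V\to\mathbb R$, let

$$\psi_i(v_i,\dots,v_\nu)=\psi(0,\dots,0,v_i,\dots,v_\nu)-\psi(0,\dots,0,v_{i+1},\dots,v_\nu),$$

$$\mathcal R\psi(x)=\psi(0)+\sum_{i=1}^\nu E\psi_i(x_i/\ell_i,\dots,x_\nu/\ell_\nu).$$

The operator $\mathcal R$ is linear. The function $\mathcal R\psi$ interpolates $\psi$, is affine on the edges of the box, and depends locally on at most $4(\nu+1)^2$ values of $\psi$. Since $1\le\ell_1\le\dots\le\ell_\nu$,

$$|\mathcal R\psi|+\|\nabla\mathcal R\psi\|=O\big(\nu^{3/2}\|\psi\|_\infty\big),\qquad
\|\nabla^2\mathcal R\psi\|=O\Big(\nu^{3/2}\max_i\frac{\|\psi_i\|_\infty}{\ell_i^2}\Big).\tag{18}$$

Next we construct a correction for the edges of small slope. Fix a smooth compactly supported $\sigma$ with $\sigma(t)=t$ on $[0,1]$. For $m\in\frac12\mathbb Z$, let $\sigma_m=\sigma$ if $m$ is an integer, and $\sigma_m=\frac12-\sigma$ otherwise. The function

$$S_m(t,\zeta)=\big(1-\theta(2|t-m|)\big)|t-m|+\theta(2|t-m|)\,\sigma_m(\zeta)$$

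is smooth, with uniformly bounded first and second derivatives. It differs from $|t-m|$ by $O(1)$, and equals $|t-m|$ when $\zeta=\operatorname{dist}(t,\mathbb Z)$.

For $v\in V$ and a coordinate $i$, take the increment of $\phi$ in direction $i$ along the edge of the cube through $v$. Let $a$ be its projection onto $[-\ell_i,\ell_i]$, let $m=(\ell_i+a)/2$, and put

$$\beta_{i,v}(t,\zeta)=m-S_m(t,\zeta)-a\,\sigma(t/\ell_i).$$

The first two derivatives of $\beta_{i,v}$ are $O(1)$. Flipping coordinate $k$ of $v$ changes $a$ by at most $6K\ell_k^2$, and hence changes $\beta_{i,v}$ uniformly by $O(K\ell_k^2)$. Define

$$\Psi_{y,z}(v)=\phi(v)+\sum_{i=1}^\nu\beta_{i,v}(y_i,z_i),\qquad f(x,z)=(\mathcal R\Psi_{x,z})(x).$$

Consider $(\mathcal R\Psi_{y,z})(x)$ as a function of $(x,y,z)$. The second bound in (18) shows that its Hessian in $x$ is $O(\nu^{5/2}K)$. The first bound, applied to the derivatives of $\Psi_{y,z}$ in $(y,z)$, shows that each remaining second partial derivative is $O(\nu^{3/2})$. Setting $y=x$ proves (i).

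Each value $\Psi_{y,z}(v)$ involves $\phi$ only at $v$ and its $\nu$ neighbors in the cube. This proves (ii).

For $0\le t\le\ell_i$ and $\zeta=\operatorname{dist}(t,\mathbb Z)$, we have $\beta_{i,v}(t,\zeta)=m-|t-m|-at/\ell_i$. This vanishes at $t=0$ and at $t=\ell_i$, and it vanishes identically if $|a|=\ell_i$. On an edge in direction $i$, the corrections in the other directions are therefore zero. So $f$ is the affine interpolant plus $\beta_{i,v}$, which proves (iii). □

We can now state the lower bound.

**Theorem 4.6** *There are universal constants $C_3$ and $C_4$ with the following property. Let $\varepsilon,L,\Delta>0$ satisfy $T\ge C_3$, and let $g\ge0$ and $n\ge10\log T$ be integers. There are sets $\Omega\subset\Omega'\subset\mathbb R^n$, each satisfying A3 with $N\le T^8$, and a point $x^0\in\Omega$, for which the following hold.*

*(a) The set $\Omega$ is a finite union of segments. Every deterministic algorithm that finds an $\varepsilon$-stationary point on $\Omega$ for all $f$ satisfying A1 and A2 needs, in the worst case, at least*

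$$Q(g,T)\,/\,(\log T)^{C_4}$$

*evaluations.*

*(b) We have $\Omega'=\{x\mid c(x)\le0\}$, where $c$ is smooth and $\nabla c\ne0$ wherever $c=0$. The same lower bound holds for finding an $\varepsilon$-local minimizer on $\Omega'$.*

*Both statements remain true if each evaluation also returns all the derivatives of $f$.*

*Proof.* Scaling the variables and the function preserves $T$. We may therefore assume $\varepsilon=1/2$, $L=L_0$ and $\Delta=T/(4L_0)$. Take $\Omega=\Omega_0\times\{0\}\subset\mathbb R^n$ and $x^0=0$, and let the objective be independent of the extra variables. Subdividing the segments gives a mesh whose graph is a subdivision of $\Gamma$. Since $|V|\le T^5$, all lengths are at most $T^2$, and $1/r=\lambda^{O(1)}$, we can take $N\le T^8$.

Put $t^*=\lfloor(\Delta-1)/(4dP\rho)\rfloor$. By the choice of $\rho$, we have $t^*\le T/\rho$ and $t^*\ge Q(g,T)/\lambda^{O(1)}$. Suppose that an algorithm always uses fewer than $t^*$ evaluations.

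For each evaluation, play one round of the game, with the batch given by Lemma 4.5(ii) and the strategy of Lemma 4.3. Answer according to the function associated with the play so far. When the algorithm returns a feasible point $\bar x$, play one more round, whose batch is a vertex nearest to $\bar x$. Let $\phi$ and $f$ be the functions of the complete play. By Lemmas 4.4(i) and 4.5(ii), all answers agree with $f$, so the algorithm returns $\bar x$ on this function.

The function $f$ satisfies A1. It is concave along each edge, so

$$f(x^0)-\min_\Omega f=\phi(p_0)-\min\phi\le4dP\rho t^*\le\Delta-1.$$

Let $p^*$ be the end of the walk. It is not the vertex of the last batch, and hence $\|p^*-\bar x\|\ge\rho/2$.

By Lemmas 4.4(ii) and 4.5(iii), every point of $\Omega$ other than $p^*$ is the start of a polygonal path in $\Omega$, ending at $p^*$, along which $f$ decreases at rate at least $1/\sqrt2$ per unit length. Since $1/\sqrt2>\varepsilon$, the point $\bar x$ is not $\varepsilon$-stationary. This proves (a).

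For (b), place balls of a small radius $\tau$ at the ends of the segments of $\Omega$. Place cylinders around the segments, so thin that they are disjoint outside these balls. Round off the creases, which are pairwise disjoint. The result is a compact domain $\Omega'$ with smooth boundary, so it has a regular defining function $c$. Every point of $\Omega'$ is joined to $\Omega$ by a path in $\Omega'$ of length $O(\tau)$. Cutting the cylinders by cross-sections gives a mesh whose graph is again a subdivision of $\Gamma$.

There are only finitely many possible plays, so the gradients of the resulting functions are uniformly bounded near $\Omega$. We can therefore fix $\tau$ in advance, so small that A2 holds on $\Omega'$ and the next inequality is valid. From the output $\bar x\in\Omega'$, pass to $\Omega$ and follow a descending path for a length $r/4$. The path stays in $B(\bar x,r/2)$, and its end $y$ satisfies

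$$f(y)-f(\bar x)+\varepsilon\|y-\bar x\|\le-\frac r4\Big(\frac1{\sqrt2}-\frac12\Big)+O(\tau)<0.$$

Thus $\bar x$ is not an $\varepsilon$-local minimizer. □

## 5 Conclusions

We have determined how the worst-case number of objective function evaluations depends on the genus of a known feasible set. For deterministic algorithms, large $T$, meshes with at most $T^8$ cells and $n\ge10\log T$, it lies between $Q(g,T)$ and $nQ(g,T)$, up to powers of $\log T$. The two bounds agree, up to such powers, when $n$ is polylogarithmic in $T$. In that range, with $L$ and $\Delta$ fixed, the cost is $(g+1)^{1/3}\varepsilon^{-1}$ for genus up to order $\varepsilon^{-3/2}$, and its exponent reaches that of $\varepsilon^{-2}$ only at genus $\varepsilon^{-4+o(1)}$. Topologically complex constraints therefore have a cost that no deterministic method avoids, even when all work on the constraints is free.

Several questions remain open. Our lower bound does not cover randomized algorithms or fixed $n$. On regular feasible sets it does not cover arbitrary KKT points, because thickening a network creates saddle points that may be easier to find than minimizers. Finally, Algorithm 1 needs a mesh of the whole feasible set. It would be useful to obtain similar savings from the local operations of an inexact restoration method.
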